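# The Mahalanobis-penalized empirical likelihood when the dimension is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

We study the null distribution of Bartolucci's (2007) penalized empirical likelihood (PEL) ratio for the mean of $n$ iid observations in $\mathbb R^p$. Assuming that quadratic forms in the standardized observations concentrate in all moments, we show that the log ratio is asymptotically normal whenever $p\to\infty$, $\limsup p/n<1$ and the penalty factor is $O(n)$. The coordinates may be dependent. The centering and the variance are distribution free and are determined by three scalar equations. For $p=o(n)$ and penalty factor $o(n/\sqrt p)$, we obtain a closed-form limit under only the $4+\delta$ moment and mixing conditions of Lahiri and Mukhopadhyay (2012a). Their further condition on the sample covariance matrix, which forces $p=o(\sqrt n)$, is not needed.

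KEYWORDS AND PHRASES: Conic intrinsic volumes, Empirical likelihood, Mahalanobis penalty, Proportional asymptotics, Universality.

## 1. INTRODUCTION

The empirical likelihood (EL) ratio for a mean has a chi-squared limit in fixed dimension (Owen (2001)). In growing dimension, normal limits were obtained under various regularity conditions by Hjort, McKeague and Van Keilegom (2009) for $p=o(n^{1/3})$ and by Chen, Peng and Qin (2009) for rates up to $o(n^{1/2})$. Shen and Xu (2026) reach $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data. For $p>n/2$ the convex hull constraint is a basic obstacle (Tsao (2004)). Chen, Pan, Yang and Zhou (2015) and Cui, Li, Yang and Zhou (2020) avoid it by adding pseudo-observations, while Lahiri and Mukhopadhyay (2012b) use a componentwise penalty, which is not affine invariant.

Bartolucci (2007) replaced the constraint by $\lambda$ times a squared Mahalanobis distance, which preserves affine invariance. Lahiri and Mukhopadhyay (2012a), henceforth LM, proved that for $\lambda\sim c_0n/p$ the resulting ratio satisfies
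$$p^{1/2}\{\log R_n(\mu_0)+\lambda p/n\}\to^d N(0,2c_0^2).\tag{1.1}$$
Besides moment and mixing conditions, they assume that the standardized sample covariance matrix is within $o_p(p^{-1/2})$ of the identity. This forces $p=o(\sqrt n)$ (see Section 4). Their statistic is then essentially a multiple of Hotelling's, whose limit law in proportional dimension is known for iid coordinates (Pan and Zhou (2011)).

*Our main result is a central limit theorem for the PEL ratio throughout the range $p\to\infty$, $\limsup p/n<1$, $0<\lambda=O(n)$, assuming concentration of quadratic forms in all moments.* This range contains dimensions beyond $n/2$, and penalties for which the Hotelling approximation fails even at leading order. A second result, for $p=o(n)$ and $\lambda=o(n/\sqrt p)$, needs only the moment and mixing conditions of LM. It contains their theorem, and shows that in this range, with $\lambda\sim c_0n/p$, (1.1) holds exactly when $p=o(n^{2/3})$.

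For Gaussian data we use conic integral geometry (Amelunxen, Lotz, McCoy and Tropp (2014), McCoy and Tropp (2014)) and a deconvolution idea of Goldstein, Nourdin and Peccati (2017). The main step is the passage to general data. Universality theorems for empirical risk minimization, such as that of Montanari and Saeed (2022), identify an optimal value of order $n$ up to $o(n)$, and Louart (2026) proves a central limit theorem for linear functionals of the minimizer. Here the optimal value is needed up to $o(\sqrt p)$, without independent coordinates. Proposition 3 supplies this precision, starting from leave-one-out expansions of the kind used by El Karoui (2018).

Section 2 defines the statistic, Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. FORMULATION OF THE PEL

For each $n$, let $X_1,\dots,X_n$ be iid in $\mathbb R^p$ with mean $\mu$ and nonsingular covariance $\Sigma$. Let $S$ be the sample covariance matrix with divisor $n$. The PEL ratio for $H_0:\mu=\mu_0$ is
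$$R_n(\mu_0)=\max\Big\{e^{-\lambda v'S^{-1}v}\prod_{i=1}^n w_i:\ w_i>0,\ \sum_iw_i=n\Big\},\qquad v=\frac1n\sum_iw_i(X_i-\mu_0).$$
It may be defined arbitrarily when $S$ is singular, an event of vanishing probability by Lemma 1. Put
$$\ell_n=-2\log R_n(\mu_0),\qquad y=p/n,\qquad \kappa=2\lambda/n .$$
The test rejects for large $\ell_n$. The dual problem involves the concave function
$$H(z;\alpha,m)=\kappa^{-1}\log\{1+\kappa(\alpha+z)\}-\alpha-\tfrac12(z-m)^2,$$
which is set to $-\infty$ where the logarithm is undefined.

## 3. MAIN RESULTS

### 3.1 Conditions

Assume $H_0$ and let $Y=\Sigma^{-1/2}(X_1-\mu_0)$, for any square root of $\Sigma$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms. The constants below do not depend on $n$ or on the $p\times p$ matrix $A$.

**(A.1)** The variables $(\theta'Y)^2$, $|\theta|=1$, $n\ge1$, are uniformly integrable, and $\operatorname{Var}(Y'AY)\le Cp\|A\|^2$.

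**(A.2)** For every $q\ge2$, $\|Y'AY-\operatorname{tr}A\|_q\le C_q\|A\|_F$.

Taking $A=\theta\theta'$ shows that (A.2) bounds all moments of $\theta'Y$, so (A.2) implies (A.1). Neither condition involves symmetry, a density, or an ordering of the coordinates.

### 3.2 The main results

Let $N\sim N(0,1)$. Given $a,r>0$ and $\alpha\in\mathbb R$, put
$$\Psi=\max_z\Big\{H(z;\alpha,a)-\frac{(z-rN)^2}{2a}\Big\}.$$
Let $Z$ be the maximizer and $W=\{1+\kappa(\alpha+Z)\}^{-1}>0$. Both are explicit functions of $N$, since the first order condition
$$(1+a)Z=rN+a(W+a)\tag{3.1}$$
reduces to a quadratic equation. By Lemma 3, for $y\in(0,1)$ and $\kappa>0$ exactly one triple $(a,r,\alpha)$ satisfies
$$EW=1,\qquad E(NZ)=(1-y)r,\qquad EZ^2=(1-y)r^2.\tag{3.2}$$
With this triple, define
$$M(y,\kappa)=\kappa\operatorname{Var}Z-2E\log W,\qquad \sigma^2(y,\kappa)=4\kappa^2\Big\{\operatorname{Var}\Psi-\frac{yr^4}{2a^2}\Big\}.$$

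**Theorem 1.** *Assume (A.2), $p\to\infty$, $\limsup p/n<1$ and $0<\lambda=O(n)$. Then $\sigma^2(y,\kappa)\asymp\kappa^2y$ and, under $H_0$,*
$$\frac{\ell_n-nM(y,\kappa)}{\sqrt n\,\sigma(y,\kappa)}\to^dN(0,1).$$

The critical values therefore depend only on $n$, $p$ and $\lambda$. For smaller penalties they have a closed form.

**Theorem 2.** *Let $p\to\infty$ and $0<\lambda=o(n/\sqrt p)$. Assume either (i) (A.1) and $p=o(n)$, or (ii) (A.2) and $\limsup p/n<1$. Then, under $H_0$,*
$$\Big\{\frac{(1-y)^3}{2p}\Big\}^{1/2}\Big(\frac{1+\kappa}{\kappa}\,\ell_n-\frac p{1-y}\Big)\to^dN(0,1).\tag{3.3}$$

**Corollary.** *In either case of Theorem 2, let $\lambda\sim c_0n/p$ with $c_0\in(0,\infty)$. Then (1.1) holds if and only if $p=o(n^{2/3})$.*

Formula (3.3) does not extend to the whole range of Theorem 1. For $y\ge1/2$, the choice $Z=\kappa^{-1/2}N_+$, $\alpha=0$, $m=EZ$ in Lemma 3 gives $M(y,\kappa)\ge2E\log(1+\sqrt\kappa N_+)-1$. For large fixed $\kappa$ this exceeds $y/(1-y)$, so the centering in (3.3) is then wrong by order $n$. We make no claim for $\lambda/n\to\infty$ or $p/n\to1$.

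## 4. EXAMPLES

Let $\alpha_0(k)$ be the strong mixing coefficient at lag $k$ of the coordinates $Y^1,\dots,Y^p$ of $Y$, maximized over $n$.

**Proposition 1.** *(a) Condition (A.1) holds if, for some $\delta>0$, $\sup_{n,j}E|Y^j|^{4+\delta}<\infty$ and $\sum_k\alpha_0(k)^{\delta/(4+\delta)}<\infty$.*

*(b) Condition (A.2) holds if $\sup_{n,j}\|Y^j\|_q<\infty$ for every $q$ and $\alpha_0(k)$ decays faster than every power of $k$.*

*(c) Condition (A.2) holds if $Y$ satisfies a Poincaré inequality with bounded constant.*

Part (b) includes independent coordinates. The hypotheses of (a) are Conditions (C.1) and (C.2) of LM. For related variance bounds in the Frobenius norm, see Yaskov (2015).

The remaining condition of LM reads $\|S-I\|=o_p(p^{-1/2})$ for standardized data $Y_i$. Expand $\|n^{-1}\sum_i(Y_iY_i'-I)\|_F^2$ as a double sum. Under (A.1), its diagonal part is at least $(1-o_p(1))p^2/n$, and the rest has mean zero and variance $O(p^3/n^2)$. Also $|\bar Y|^2=O_p(p/n)$. Hence $\|S-I\|^2\ge(1-o_p(1))p/n$, and that condition forces $p=o(\sqrt n)$. So the Corollary contains the theorem of LM.

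## 5. PROOFS

By affine invariance we take $\mu_0=0$, $\Sigma=I$, and denote the observations by $Y_i$. We may assume $y\le1-\varepsilon_0$ and $\kappa\le K$. Constants $c,C>0$ may depend on $\varepsilon_0$, $K$ and the conditions. A superscript $(i)$ means that observation $i$ is deleted, and $E_i$ integrates over $Y_i$ only. Auxiliary notation is local to each subsection.

### 5.1 Two lemmas

**Lemma 1.** *Let $Y_1,\dots,Y_{n'}$, $n-3\le n'\le n$, be independent standardized vectors satisfying (A.1) uniformly. Outside an event of probability $O(e^{-cn})$,*
$$\sum_i(b+\theta'Y_i)^2\ge cn(b^2+|\theta|^2)\quad\text{for all }b,\theta.\tag{5.1}$$
*In particular, $S\ge cI$.*

*Proof.* We combine a resolvent bound with the small-ball method of Koltchinskii and Mendelson (2015). Put $x_i=(1,Y_i')'$. By uniform integrability, $E\min(|\theta'x_i|,1)\ge c_1>0$ for unit $\theta$. Let $\varepsilon=\varepsilon_0/3$. Set aside $n_2=\lfloor\varepsilon n\rfloor$ observations, and let $A=\sum x_ix_i'$ over the others.

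Fix $\zeta>0$ and put $\tau=\operatorname{tr}(A+\zeta nI)^{-1}$ and $a_i=x_i'(A-x_ix_i'+\zeta nI)^{-1}x_i$. Deleting one vector changes $\tau$ by at most $1/(\zeta n)$. Together with (A.1), this gives $\max_iE|a_i-E\tau|\to0$. Since
$$\sum a_i/(1+a_i)=\operatorname{tr}A(A+\zeta nI)^{-1}\le p+1,$$
we get $E\tau\le1/\varepsilon$ for large $n$. By the bounded differences inequality, $\tau\le2/\varepsilon$ with probability $1-O(e^{-cn})$.

Condition on such an $A$. Only the set $\Theta=\{|\theta|=1,\ \theta'A\theta\le\zeta n\}$ needs attention. For the reserved observations and independent random signs $\epsilon_i$,
$$E\sup_\Theta\Big|\theta'\sum\epsilon_ix_i\Big|\le(2\zeta nn_2\tau)^{1/2}\le2n\sqrt\zeta .$$
For small $\zeta$, symmetrization, contraction and bounded differences give $\inf_\Theta\sum\min(|\theta'x_i|,1)\ge c_1n_2/2$ with probability $1-O(e^{-cn})$. The Cauchy–Schwarz inequality finishes the proof. $\square$

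Let $F=\ell_n/(2\kappa)$ and $\varphi(w)=(w-1-\log w)/\kappa$. Since $\kappa^{-1}\log(1+\kappa x)=\inf_{w>0}\{\varphi(w)+wx\}$, Lagrange duality gives, for $z\in\mathbb R^n$,
$$J(z):=\max_{\alpha,m}\sum_iH(z_i;\alpha,m)=\min_{w>0,\ \sum w_i=n}\Big\{\sum_i\varphi(w_i)+w'z\Big\}-\tfrac12|z-\bar z\mathbf 1|^2.\tag{5.2}$$
Note that $J(z+h\mathbf 1)=J(z)+nh$. Put $T=n\bar Y'S^{-1}\bar Y$ and $b_i=(Y_i-\bar Y)'S^{-1}\bar Y$, so that $\sum b_i=0$ and $\sum b_i^2=T$.

**Lemma 2.** *Suppose (5.1) holds.*

*(a) We have $F=\max_{t,\alpha,m}\sum_iH(t'Y_i;\alpha,m)$. At the optimum, $1/w_i=1+\kappa(\alpha+t'Y_i)$ and $|t|^2+|\alpha|+|m|\le C|\bar Y|^2$.*

*(b) Let $s=\kappa/(1+\kappa)$. If $s\max|b_i|\le1/2$, then $|\ell_n/s-T|\le Cs^2T\max|b_i|$.*

*Proof.* By definition, $F=\min_w\{\sum\varphi(w_i)+\frac n2v'S^{-1}v\}$. For $z_i=t'Y_i$,
$$w'z-\tfrac12|z-\bar z\mathbf 1|^2=n(t'v-\tfrac12t'St)\le\tfrac n2v'S^{-1}v,$$
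so $J(z)\le F$. The optimal $w$ satisfies $\varphi'(w_i)+\alpha+t'Y_i=0$ with $t=S^{-1}v$, which gives equality with $m=t'\bar Y$. Multiplying these equations by $w_i$ and summing gives $\alpha=-v'S^{-1}v$. Comparison with $w=\mathbf 1$ gives $v'S^{-1}v\le\bar Y'S^{-1}\bar Y$. This proves (a).

For (b), bound $F$ above by using $w_i=1-sb_i$, and below by using $t=(1-s)S^{-1}\bar Y$ and $m=-\alpha=t'\bar Y$. Both resulting bounds on $\ell_n$ equal $sT+O(s^3\sum|b_i|^3)$. $\square$

### 5.2 Proof of Theorem 2(i)

We show that, under (A.1), if $p\to\infty$ and $p=o(n)$, then
$$\{T-p/(1-y)\}/\sqrt{2p}\to^dN(0,1).\tag{5.3}$$
Since $\max|b_i|\le\sqrt T$ and $\kappa=o(p^{-1/2})$, Lemma 2(b) then gives (3.3).

Let $Q=T/(1+T/n)=n^2\bar Y'(\sum Y_iY_i')^{-1}\bar Y$. It suffices to show $(Q-p)/\sqrt{2p}\to^dN(0,1)$. Put
$$R=\Big(I+\sum Y_iY_i'\Big)^{-1},\quad t=R\sum Y_i,\quad \xi_i=Y_i't^{(i)},\quad a_i=Y_i'R^{(i)}Y_i.$$
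Always $\|R\|\le1$ and $|t|^2\le n$, so the exceptional events of Lemma 1 are negligible in the expectations below. In particular $E\|nR\|^2\le C$ and $E|t|^2\le Cy$, also after deletions.

The Sherman–Morrison formula gives $t-t^{(i)}=R^{(i)}Y_i(1-\xi_i)/(1+a_i)$ and $\sum a_i/(1+a_i)=p-\operatorname{tr}R$. Also $E(a_i-\operatorname{tr}R)^2\le Cp/n^2$. Therefore
$$Q=\sum t'Y_i+o_p(1)=p+\sum\frac{\xi_i}{1+a_i}+o_p(1)=p+\frac{\sum\xi_i}{1+\operatorname{tr}R}+o_p(\sqrt p),$$
where $\operatorname{tr}R=o_p(1)$.

Let $\tau=t-n^{-1}\sum Y_j$. Then
$$n(\tau-\tau^{(j)})=(nR^{(j)}-I)Y_j-nR^{(j)}Y_j\,\frac{\xi_j+a_j}{1+a_j}.$$
The first term has mean square $E\|nR^{(j)}-I\|_F^2\le Cp^2/n$, because $E|Y|^4\le Cp^2$. When $\|nR^{(j)}\|\le C$, the squared norm of the second is at most $Cn\{\xi_j^2\min(a_j,1)+a_j^2\}$. This has expectation $o(p)$, by uniform integrability and $E_ja_j^2\le Cy^2$. Hence $E|\tau-\tau^{(j)}|^2=o(p/n^2)$.

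Next, $E\tau=\sum_jE\{R^{(j)}Y_j/(1+a_j)\}$, and $|E_j\{Y_j/(1+a_j)\}|$ is at most the conditional standard deviation of $a_j$. So $|E\tau|\le C\sqrt p/n$, and the Efron–Stein inequality gives $E|\tau|^2=o(p/n)$. The same bounds hold after one deletion.

For $i\ne j$, the expectation of $(Y_i'\tau^{(i)})(Y_j'\tau^{(j)})$ is unchanged if $\tau^{(ij)}$ is subtracted from both $\tau^{(i)}$ and $\tau^{(j)}$. Thus
$$E\Big(\sum_iY_i'\tau^{(i)}\Big)^2\le nE|\tau^{(1)}|^2+n^2E|\tau^{(1)}-\tau^{(12)}|^2=o(p),$$
and $\sum\xi_i=n^{-1}\sum_{i\ne j}Y_i'Y_j+o_p(\sqrt p)$.

By Theorem 1 of Hall (1984), this degenerate U-statistic is asymptotically $N(0,2p)$ if $\{p+n^{-1}E(Y_1'Y_2)^4\}/p^2\to0$. This holds because (A.1) gives $E(Y_1'Y_2)^4\le Cp\,E|Y_2|^4\le Cp^3$. $\square$

### 5.3 The scalar equations

Put $D=(Z-rN)/a$. By (3.1), $D=W-Z+a$.

**Lemma 3.** *System (3.2) has a unique solution, and*
$$\frac{M}{2\kappa}=EH(Z;\alpha,a)=\max\big\{EH(\tilde Z;\tilde\alpha,m):\ E(N\tilde Z)\ge\sqrt{1-y}\,\|\tilde Z\|_2\big\},\tag{5.4}$$
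*where the maximum is over $\tilde\alpha,m\in\mathbb R$ and square integrable functions $\tilde Z$ of $N$. Moreover, $EZ=a$, $ED=1$, $a^2ED^2=yr^2$ and $a^2\le yEZ^2$. Uniformly in $y\le1-\varepsilon_0$ and $\kappa\le K$, we have $a\asymp r^2\asymp\sigma^2/\kappa^2\asymp y$, $M\ge c\kappa y$, and*
$$\|Z-a\|_q+\|D-1\|_q+\|\Psi-E\Psi\|_q+\kappa^{-1}\|W-1\|_q\le C_q\sqrt y.\tag{5.5}$$

*Proof. Existence.* Consider the concave, upper semicontinuous program in (5.4), and drop the tildes. Its constraint implies $\operatorname{Var}Z\ge(1-y)EZ^2$. With $x=\alpha+EZ$, Jensen's inequality bounds the objective by
$$EZ-\tfrac12\operatorname{Var}Z-\tfrac12(EZ-m)^2-\{x-\kappa^{-1}\log(1+\kappa x)\}.$$
So feasible superlevel sets are bounded, and a maximizer exists by weak compactness. At the maximizer, $m=EZ$.

Truncate $N$ at a high level, add a small positive constant, and multiply by a small number. With $\alpha=m=0$, this gives a strictly feasible point with positive objective. Hence the optimal $Z$ is nonzero, and the constraint has a Lagrange multiplier $\Lambda\ge0$.

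The shift $(Z+h,\alpha-h,m+h)$ adds $h$ to the objective, so $1=\Lambda\sqrt{1-y}\,EZ/\|Z\|_2$. Thus $\Lambda>0$ and the constraint is active. Put $a=EZ>0$ and $r=\|Z\|_2/\sqrt{1-y}$, so that $\Lambda=r/a$. At $Z$, the Lagrangian has the same directional derivatives as the concave functional $E\{H(Z;\alpha,a)-(Z-rN)^2/(2a)\}$. So $Z$ maximizes the latter pointwise, and (3.1) holds. Taking expectations gives $EW=1$, and (3.2) follows.

*Uniqueness.* Any solution of (3.2) has $EZ=a$ and is stationary for the Lagrangian with $\Lambda=r/a$, so it is a maximizer. By strict concavity, two maximizers share $\alpha+Z$ and $Z-m$. They therefore differ by a shift, which must be zero.

*Bounds.* Differentiating (3.1) in $N$ gives
$$Z'=\frac r{1+a(1+\kappa W^2)},\quad W'=-\kappa W^2Z',\quad D'=-(1+\kappa W^2)Z',\quad\Psi'=rD .$$
By (3.2), $ED=1$, $a^2ED^2=yr^2$ and $E(DZ)=0$. With $W\{1+\kappa(\alpha+Z)\}=1$, this yields
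$$-\alpha=E(WZ)=\operatorname{Var}Z\le a,$$
the inequality holding because $W$ decreases and $Z$ increases. The first equality in (5.4) follows. From $\operatorname{Var}Z\ge(1-y)EZ^2$ we get $a^2\le yEZ^2\le yr^2$, $r^2\le a/(1-y)^2$ and $a\le y/(1-y)$.

Where $W\ge2$, (3.1) gives
$$\frac{\kappa aW}{1+a}\le-\tfrac12+\kappa a+\kappa r|N|\le\kappa a+\tfrac12\kappa^2r^2N^2.$$
So $W\le C(1+N^2)$ everywhere. Since $EZ'=E(NZ)$, we get $y=1-EZ'/r\le aE(1+\kappa W^2)\le Ca$. Thus $a\asymp r^2\asymp y$, and (5.5) follows from the derivative formulas. By Jensen's inequality, $M\ge\kappa\operatorname{Var}Z\ge c\kappa y$.

Finally, let $(N,N_u)$ be standard bivariate normal with correlation $u$, and put $k(u)=E\{Z(N)D(N_u)\}$. The Gaussian identity $\operatorname{Var}\Psi=\int_0^1E\{\Psi'(N)\Psi'(N_u)\}\,du$ and the relation $E\{ND(N_u)\}=-uyr/a$ give
$$\frac{\sigma^2}{4\kappa^2}=\frac{r^2}a\int_0^1k(u)\,du .$$
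As $Z$ increases and $D$ decreases, $k(u)\ge k(1)=0$. The Hermite expansion and (5.5) give $|k(u)-a|\le Cuy$. So the integral is of exact order $y$. $\square$

### 5.4 Gaussian observations

**Proposition 2.** *Theorem 1 holds when $Y\sim N(0,I_p)$.*

*Proof. Step 1.* Let $g\sim N(0,I_n)$, and let $\mathbf Z,\mathbf W$ have entries $Z_i=Z(g_i)$ and $W_i=W(g_i)$. Define $D_i$ and $\Psi_i$ likewise. For fixed $u$, put $d=p+u\sqrt p$ and
$$A(d)=\sup\{J(z):|z-\beta g|^2\le\beta^2d\text{ for some }\beta>0\}.$$
Let $\Gamma=r^2d-a^2\sum D_i^2$, which is $O_p(y\sqrt p)$ by Lemma 3. We claim that
$$A(d)=\sum H(Z_i;\alpha,a)+\frac\Gamma{2a}+O_p(1)=\sum\Psi_i+\frac{r^2d}{2a}+O_p(1).\tag{5.6}$$

The point $\mathbf Z+h\mathbf 1$ is feasible with $\beta=r$ if $2ah\sum D_i+nh^2=\Gamma$. Since $\sum D_i=n+O_p(\sqrt p)$, with probability tending to one there is a root $h=O_p(\sqrt p/n)$. It satisfies $nh=\Gamma/(2a)+O_p(1)$, which gives the lower bound.

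For the upper bound, let $s^2=|g|^2-d$ and $w=\mathbf W/\bar W$. Feasible points satisfy $g'z\ge s|z|$. So by (5.2), $J$ is bounded on the feasible set by the concave function
$$\mathcal L(z)=\sum\varphi(w_i)+w'z-\tfrac12|z-\bar z\mathbf 1|^2+(r/a)(g'z-s|z|).$$
The variable $r^2N^2-Z^2=-aD(rN+Z)$ has mean $yr^2$ and $L^2$ norm $O(y^{3/2})$. Hence $r^2s^2-|\mathbf Z|^2=O_p(y\sqrt p)$, and so $rs-|\mathbf Z|=O_p(y)$. By (3.1) and (5.5),
$$\nabla\mathcal L(\mathbf Z)=(w-\mathbf W)+(\bar Z-a)\mathbf 1+\frac{|\mathbf Z|-rs}{a|\mathbf Z|}\mathbf Z$$
has norm $O_p(1)$. Further,
$$-\nabla^2\mathcal L(z)=(I-\mathbf 1\mathbf 1'/n)+\frac{rs}{a|z|}(I-zz'/|z|^2).$$
The squared cosine between $\mathbf Z$ and $\mathbf 1$ is at most $y+o_p(1)$. So with probability tending to one, $-\nabla^2\mathcal L\ge cI$ on a ball of radius $c\sqrt p$ about $\mathbf Z$. By concavity, $\sup\mathcal L=\mathcal L(\mathbf Z)+O_p(1)$. Direct substitution gives
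$$\mathcal L(\mathbf Z)=\sum H(Z_i;\alpha,a)+\frac\Gamma{2a}+n\varphi(1/\bar W)+\frac n2(\bar Z-a)^2+\frac{(rs-|\mathbf Z|)^2}{2a}.$$
The last three terms are $O_p(1)$, which proves (5.6).

*Step 2.* We use the following fact. Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone that is not a subspace, and let $V$ be a uniformly distributed $p$-dimensional subspace. There is an integer-valued random variable $\nu$ such that $\operatorname{dist}^2(g,\mathcal K)$ has the mixture law $\chi^2_\nu$ and
$$P(\nu\le p-1)\le P(V\cap\mathcal K\ne\{0\})\le P(\nu\le p).\tag{5.7}$$
This combines the master Steiner formula of McCoy and Tropp (2014) with formula (5.10) and Proposition 5.9 of Amelunxen et al. (2014).

The space $V=\{(t'Y_i)_{i\le n}:t\in\mathbb R^p\}$ is uniformly distributed, and $F=\max_VJ$. Fix $\omega$ and let $x=nM/(2\kappa)+\omega\sqrt p$, which is positive for large $n$. Let $\mathcal K$ be the closed cone generated by $\{J\ge x\}$. Since $J(z)\le\mathbf 1'z-\frac12|z-\bar z\mathbf 1|^2$, this cone is not a subspace. Taking the closure adds only recession directions of $\{J\ge x\}$, which are multiples of $\mathbf 1$. As $\mathbf 1\notin V$ almost surely, the middle term of (5.7) is $P(F\ge x)$.

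Pass to a subsequence along which $r^2/(2a)\to\gamma>0$ and $\operatorname{Var}\Psi/y\to v_0$. Then $\sigma^2/(4\kappa^2y)\to v_0-2\gamma^2>0$. By definition,
$$A(d)>x\ \Rightarrow\ \operatorname{dist}^2(g,\mathcal K)\le d,\qquad \operatorname{dist}^2(g,\mathcal K)<d\ \Rightarrow\ A(d)\ge x.$$
Also $E\Psi+yr^2/(2a)=M/(2\kappa)$. So (5.5), (5.6) and Lyapunov's theorem give
$$(\chi^2_\nu-p)/\sqrt p\to^dN(\omega/\gamma,\,v_0/\gamma^2).$$
In particular $\nu/p\to1$ in probability. Conditioning on $\nu$, we get
$$Ee^{i\theta(\chi_\nu^2-p)/\sqrt p}=e^{-\theta^2}Ee^{i\theta(\nu-p)/\sqrt p}+o(1).$$
Hence $(\nu-p)/\sqrt p\to^dN(\omega/\gamma,\,v_0/\gamma^2-2)$. By (5.7), $P(F\ge x)\to P\{(v_0-2\gamma^2)^{1/2}N\ge\omega\}$, as required. $\square$

### 5.5 Comparison with Gaussian observations

Assume (A.2). Write $U=\tilde O(b_n)$ if the $L^q$ norm of $|U|$ is $O(n^\epsilon b_n)$ for all $q$ and $\epsilon>0$, uniformly in any indices. Such bounds are preserved by products, conditional expectations and maxima over $n$ indices. They imply $|U|\le n^\epsilon b_n$ outside an event whose probability decays faster than every power of $n$.

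If $A$ is independent of $Y$ and $\|A\|_F=\tilde O(b_n)$, then (A.2) gives
$$AY=\tilde O(b_n)\quad\text{and, for square }A,\quad Y'AY-\operatorname{tr}A=\tilde O(b_n).\tag{5.8}$$
For a scalar function $\chi$ of $Y$,
$$|E\chi Y|\le\|\chi\|_2,\qquad\|E\chi(YY'-I)\|_F\le C\|\chi\|_2,\qquad\|E\chi Y^{\otimes3}\|_F^2\le Cp\|\chi\|_4^2.\tag{5.9}$$
The first two bounds follow by duality. They imply the third, because the $j$th slice of the tensor is $E\{\chi Y^j(YY'-I)\}+E(\chi Y^j)I$.

**Proposition 3.** *Assume (A.2) and $p/n\le1-\varepsilon_0$. Let $\rho=\rho_n$ be smooth, with $\rho''\ge1$ and $|\rho'(0)|+\sup|\rho^{(k)}|\le n^{o(1)}$ for each $k\ge2$. Let*
$$G=\min_t\Big\{\tfrac12|t|^2+\sum_{i=1}^n\rho(t'Y_i)\Big\},$$
*and let $G^\circ$ be the same minimum for $N(0,I_p)$ observations. If $f$ and all its derivatives are bounded and $s_n\ge n^c$ for some $c>0$, then*
$$\sup_x|Ef((G-x)/s_n)-Ef((G^\circ-x)/s_n)|\to0 .$$

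*Proof.* Take $\rho(0)=0$. Fix a sample of $n-1$ independent vectors, each having one of the two laws. Let $t$ be its minimizer and $R=\{I+\sum\rho''(t'Y_j)Y_jY_j'\}^{-1}$. Let $Y$ be a further independent vector with either law, let $E_Y$ integrate over $Y$ only, and let $\Delta$ be the change in the minimum when $Y$ is added. Write $U\simeq U'$ if $E|U-U'|=\tilde O(1/n)$. We shall prove that $\Delta=\tilde O(1)$ and that, for each $l\ge1$,
$$E_Y\Delta^l\simeq\text{a variable that is the same for both laws of }Y.\tag{5.10}$$
Given this, replace the observations one at a time, as in Lindeberg's method, and expand $f$ in $\Delta/s_n$ to order $l_0$. Each replacement costs $\tilde O(n^{-1}s_n^{-1}+s_n^{-l_0})$, and a large $l_0$ proves the proposition.

Call $h=h_n$ *admissible* if it and each of its derivatives is bounded by $n^{o(1)}$ times a fixed polynomial. For $b\ge0$, define $\zeta(x,b)$ by $\zeta+b\rho'(\zeta)=x$, and put
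$$\psi(x,b)=\rho'(\zeta),\qquad\Omega(x,b)=\rho(\zeta)+b\psi^2/2 .$$
These functions and their partial derivatives obey such bounds in $(x,b)$. Also $\partial_x\psi=\rho''(\zeta)/\{1+b\rho''(\zeta)\}\ge1/(1+b)$.

*Step 1: adding one observation.* This step also applies after one or two deletions. By Lemma 1, the inverse of every Hessian of the objective has norm at most $\|(I+\sum Y_jY_j')^{-1}\|=\tilde O(1/n)$. Since $\sum Y_j=\tilde O(n)$, we get $t=\tilde O(1)$. Truncation at $|Y_j|^2\le n^{1+\epsilon}$ and the matrix Chernoff bound (Tropp (2012)) give $\|\sum Y_jY_j'\|=\tilde O(n)$. Hence, for any coefficients $c_j$,
$$\Big|\sum c_jY_j\Big|\le\tilde O(n)\max|c_j|.\tag{5.11}$$

Put $\xi=t'Y$, $u=RY$ and $b=Y'RY$. By (5.8), $\xi$ and $b$ are $\tilde O(1)$, while $u$ and each $Y_j'u$ are $\tilde O(n^{-1/2})$. Use a superscript $+$ for the enlarged sample, and let $\delta=t^+-t$.

At the point $t-\psi(\xi,b)u$, the linear terms in the gradient of the enlarged objective cancel. What remains is $\sum c_jY_j$ with $c_j=\tilde O(1/n)$, which is $\tilde O(1)$ by (5.11). Strong convexity and a third order expansion of the objective therefore give
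$$\delta=-\psi(\xi,b)u+\tilde O(1/n),\qquad Y't^+=\zeta(\xi,b)+\tilde O(n^{-1/2}),\tag{5.12}$$
$$\Delta=\Omega(\xi,b)-\tfrac16\psi(\xi,b)^3\,\mathcal C+\tilde O(1/n),\qquad\mathcal C=\sum_j\rho'''(t'Y_j)(Y_j'u)^3=\tilde O(n^{-1/2}).\tag{5.13}$$
In particular, if $A$ is independent of $Y$ and $\|A\|_F=\tilde O(b_n)$, then
$$A\delta=\tilde O(b_n/n).\tag{5.14}$$

The Hessian changes by $\rho''(Y't^+)YY'+\mathcal E$, where
$$\mathcal E=\sum\{\rho'''(t'Y_j)Y_j'\delta+\tilde O(1/n)\}Y_jY_j',\qquad\|\mathcal E\|=\tilde O(\sqrt n).$$
Thus $\tilde R=(R^{-1}+\mathcal E)^{-1}$ satisfies $\|\tilde R-R\|=\tilde O(n^{-3/2})$. By (5.11) and (5.14),
$$\operatorname{tr}(R-\tilde R)=\Big\{\sum\rho'''(t'Y_j)|RY_j|^2Y_j\Big\}'\delta+\tilde O(1/n)=\tilde O(1/n).$$
The Sherman–Morrison formula now yields
$$\|R^+-R\|_F+|\operatorname{tr}(R^+-R)|=\tilde O(1/n),\qquad R^+Y=\frac u{1+b\rho''(\zeta(\xi,b))}+\tilde O(1/n).\tag{5.15}$$

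*Step 2: first order normality.* By Burkholder's inequality, a scalar or vector statistic $U$ satisfies
$$U-EU=\tilde O(\sqrt n\,b_n)\quad\text{if}\quad U-U^{(k)}=\tilde O(b_n)\text{ for all }k.\tag{5.16}$$
Put $\bar b=E\operatorname{tr}R$, $\bar t=Et$ and $\tau^2=E|t-\bar t|^2$. By (5.14)–(5.16) and (5.8), each of $\operatorname{tr}R-\bar b$, $b-\bar b$ and $|t-\bar t|^2-\tau^2$ is $\tilde O(n^{-1/2})$. So $\bar b$ may replace $b$ in (5.12) and (5.15), also after deletions. From now on write $\psi(x)=\psi(x,\bar b)$.

Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$, $t_k=E(t\mid\mathcal F_k)$, $d_k=t_k-t_{k-1}$ and $C_k=E(d_kd_k'\mid\mathcal F_{k-1})$. By (5.14), $d_k=\tilde O(n^{-1/2})$, and $\theta'd_k=\tilde O(1/n)$ for $\mathcal F_{k-1}$-measurable unit vectors $\theta$. Taking $\theta$ to be a top eigenvector gives $\|C_k\|=\tilde O(n^{-2})$, so $\|C_k\|_F=\tilde O(n^{-3/2})$. The martingale $|t_k-\bar t|^2-\sum_{j\le k}\operatorname{tr}C_j$ has increments $\tilde O(1/n)$. Hence $\sum\operatorname{tr}C_k=\tau^2+\tilde O(n^{-1/2})$.

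For admissible $h$ and $\epsilon>0$, put
$$U(x,\omega)=Eh(x+\sqrt\omega N),\qquad\omega_k=\Big(\tau^2+n^{\epsilon-1/2}-\sum_{j\le k}\operatorname{tr}C_j\Big)_+.$$
The positive part is inactive outside a negligible event. Since $U_\omega=U_{xx}/2$, the $k$th increment of $U(t_k'Y,\omega_k)$ has conditional mean, given $\mathcal F_{k-1}$ and $Y$, equal to
$$\tfrac12U_{xx}(t_{k-1}'Y,\omega_k)(Y'C_kY-\operatorname{tr}C_k)+\tilde O(n^{-3/2})=\tilde O(n^{-3/2}).$$
Sum over $k$ and recall that $\epsilon$ is arbitrary. For any function $\chi$ of $Y$ with $\|\chi\|_2\le C$,
$$E\{\chi h(t'Y)\}=E\{\chi h(\bar t'Y+\tau N)\}+\tilde O(n^{-1/2}).\tag{5.17}$$

We next bound $\bar t$. Take the inner product of $t+\sum\rho'(t'Y_k)Y_k=0$ with $\theta=\bar t/|\bar t|$, and take expectations. Let $Y$ be a fresh copy of $Y_k$. By (5.12) and (5.17), the $k$th summand equals, up to $\tilde O(n^{-1/2})$,
$$E\{\theta'Y\,\psi(|\bar t|\theta'Y+\tau N)\}\ge|\bar t|/(1+\bar b).$$
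So $\bar t=\tilde O(n^{-1/2})$, and $|t|^2=\tau^2+\tilde O(n^{-1/2})$. Deleting one observation changes $E_Y\{\chi h(t'Y)\}$ by $\tilde O(1/n)$, by a second order expansion and (5.14). Hence (5.16) and (5.17) give
$$E_Y\{\chi h(t'Y)\}=E\chi\cdot Eh(\tau N)+\tilde O(n^{-1/2}).\tag{5.18}$$

Define the following functions of $t$:
$$m_h=E_Y\{h(t'Y)Y\},\qquad B_h=E_Y\{h(t'Y)(YY'-I)\},\qquad e_h=m_h-E_Y\{h'(t'Y)\}\,t .$$
By (5.9), $m_h$ and $\|B_h\|_F$ are $\tilde O(1)$. The Jacobian $\nabla e_h=B_{h'}-t\,(m_{h''})'$ therefore has Frobenius norm $\tilde O(1)$. The higher derivatives of $e_h$ have norm $\tilde O(1)$ as multilinear maps. So $e_h-e_h^{(k)}=\tilde O(1/n)$ by (5.14).

For deterministic unit $\theta$, we have $\theta'm_h=\tilde O(n^{-1/2})$ by (5.18), and $\theta't=\tilde O(n^{-1/2})$ by (5.16). Thus $Ee_h=\tilde O(n^{-1/2})$. Apply (5.16) to $e_h$, and (5.18) with $\chi=(|Y|^2-p)/\sqrt p$. For either law of $Y$,
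$$e_h=\tilde O(n^{-1/2}),\qquad\operatorname{tr}B_h=\tilde O(1).\tag{5.19}$$

*Step 3: averaging.* We use an elementary form of fluctuation averaging (cf. Erdős, Knowles and Yau (2013)). If $U_k=\tilde O(n^{-1/2})$ and $U_k-U_k^{(j)}=\tilde O(1/n)$ for $j\ne k$, then
$$n^{-1}\sum U_k\simeq n^{-1}\sum E_kU_k.\tag{5.20}$$
Indeed, with $\hat U_k=U_k-E_kU_k$, we have $E\hat U_k\hat U_j=E(\hat U_k-\hat U_k^{(j)})(\hat U_j-\hat U_j^{(k)})=\tilde O(n^{-2})$ for $j\ne k$.

Put $\xi_k=Y_k't^{(k)}$, $u_k=R^{(k)}Y_k$ and $\delta_k=t-t^{(k)}$, so that $\delta_k=-\psi(\xi_k)u_k+\tilde O(1/n)$. A *cubic term* is a variable
$$U_k=n^{-2}g(\xi_k)\,E_Y\Big\{h(Y't^{(k)})\prod_{l=1}^3Y'A_lY_k\Big\},\qquad A_l\in\{I,nR^{(k)}\},$$
with $g,h$ admissible. Each factor $Y'A_lY_k$ is $\tilde O(\sqrt n)$. Deleting $Y_j$ changes it by $\tilde O(1)$, by (5.15), and changes the arguments of $g$ and $h$ by $\tilde O(n^{-1/2})$. So (5.20) applies. By (5.9),
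$$E_kU_k=n^{-2}\big\langle E_Y(hY^{\otimes3}),\,(A_1\otimes A_2\otimes A_3)E_k(gY_k^{\otimes3})\big\rangle=\tilde O(p/n^2).$$
Thus $n^{-1}\sum U_k\simeq0$ for cubic terms.

*Step 4: three cancellations.* We show that, for admissible $h$,
$$\text{(a) }E_Y\{h(\xi)\mathcal C\}\simeq0,\qquad\text{(b) }\operatorname{tr}(B_hR)\simeq0,\qquad\text{(c) }t'e_h\simeq0.\tag{5.21}$$

(a) Apply (5.12) and (5.15) to $t$, $t'Y_k$ and $RY_k$. The $k$th summand of $E_Y\{h(\xi)\mathcal C\}$ becomes $n^{-1}$ times a cubic term, plus $\tilde O(n^{-2})$. Step 3 gives (a).

(b) Write $B=B_h$. The definition of $R$ gives
$$\operatorname{tr}B=\operatorname{tr}(BR)+\sum_k\rho''(t'Y_k)Y_k'BRY_k.\tag{5.22}$$
By (5.9), with an error $\tilde O(1/n)$ in Frobenius norm, $B-B^{(k)}$ equals
$$-\psi(\xi_k)E_Y\{h'(Y't^{(k)})(Y'u_k)(YY'-I)\}.\tag{5.23}$$
Thus $\|B-B^{(k)}\|_F=\tilde O(n^{-1/2})$ and $BY_k=\tilde O(1)$. By (5.15), the $k$th summand in (5.22) is $\psi'(\xi_k)Y_k'Bu_k+\tilde O(1/n)$. By (5.8) and (5.15),
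$$Y_k'B^{(k)}u_k=\operatorname{tr}(B^{(k)}R^{(k)})+\tilde O(1/n)=\operatorname{tr}(BR)+\tilde O(1/n).$$
In $Y_k'(B-B^{(k)})u_k$, the $YY'$ part of (5.23) gives a cubic term. The identity part is $\tilde O(1/n)$, because $u_k'm_{h'}^{(k)}=\tilde O(1/n)$. Divide (5.22) by $n$ and use (5.19) and Step 3:
$$\Big\{n^{-1}\sum\psi'(\xi_k)\Big\}\operatorname{tr}(BR)\simeq0.$$
Since $\psi'\ge1/(1+\bar b)$, (b) follows.

(c) Write $e=e_h$. Then $Y_k'e=Y_k'e^{(k)}+Y_k'(e-e^{(k)})=\tilde O(n^{-1/2})$. The inner product of $e$ with $t+\sum\rho'(t'Y_k)Y_k=0$, together with (5.12), gives
$$n^{-1}\sum\psi(\xi_k)Y_k'e\simeq0.\tag{5.24}$$
Expand $Y_k'(e-e^{(k)})$ about $t^{(k)}$ to second order. The remainder is $\tilde O(\sqrt n\cdot n^{-3/2})$. By (5.8), the linear term is
$$-\psi(\xi_k)\operatorname{tr}(\nabla e^{(k)}R^{(k)})+\tilde O(1/n)=-\psi(\xi_k)\operatorname{tr}(B_{h'}R)+\tilde O(1/n).$$
With derivatives of $h$ evaluated at $Y't^{(k)}$, twice the quadratic term is
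$$E_Y\{h''(\delta_k'Y)^2Y'Y_k\}-\xi_kE_Y\{h'''(\delta_k'Y)^2\}-2(\delta_k'm_{h''}^{(k)})(\delta_k'Y_k),$$
which is a cubic term plus $\tilde O(1/n)$. By (b) and Step 3, we may therefore replace $e$ by $e^{(k)}$ in (5.24).

Now (5.20) applies to $U_k=\psi(\xi_k)Y_k'e^{(k)}$. With $e_\psi$ formed under the law of $Y_k$, (5.19) gives
$$E_kU_k=\{e_\psi^{(k)}+E_k\psi'(\xi_k)\,t^{(k)}\}'e^{(k)}=E_k\psi'(\xi_k)\cdot t'e+\tilde O(1/n).$$
The lower bound on $\psi'$ proves (c).

*Step 5: proof of (5.10).* By (5.13), there are admissible $h_1,h_2,h_3$, the same for both laws of $Y$, such that
$$\Delta^l=h_1(\xi)+h_2(\xi)(b-\bar b)+h_3(\xi)\mathcal C+\tilde O(1/n).$$
The admissible function $g(x)=\int_0^1Eh_1'(sx+\tau\sqrt{1-s^2}N)\,ds$ solves Stein's equation $xg(x)-\tau^2g'(x)=h_1(x)-Eh_1(\tau N)$. Hence
$$E_Yh_1(\xi)=Eh_1(\tau N)+t'e_g+(|t|^2-\tau^2)E_Yg'(\xi).$$
Also $E_Y\{h_2(\xi)(b-\bar b)\}=\operatorname{tr}(B_{h_2}R)+(\operatorname{tr}R-\bar b)E_Yh_2(\xi)$. By (5.18) and (5.21),
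$$E_Y\Delta^l\simeq Eh_1(\tau N)+(|t|^2-\tau^2)Eg'(\tau N)+(\operatorname{tr}R-\bar b)Eh_2(\tau N).$$
The right side does not involve the law of $Y$. $\square$

### 5.6 Proof of Theorem 1

By Proposition 2, it suffices to compare $F$ with its Gaussian counterpart $F^\circ$. We may argue along subsequences.

If $p\le n^{1/5}$, then $\max|b_i|\le\max|Y_i-\bar Y|\,|S^{-1}\bar Y|=O_p(n^\epsilon p/\sqrt n)$. Lemma 2(b) and (5.3) then give (3.3) under both laws, which suffices. Assume from now on that $p>n^{1/5}$.

*Step 1: the weights are moderate.* We work on the event that (5.1) holds for the full sample and for every leave-one-out sample. For $\theta=(t,\alpha,m)$, put
$$x=\alpha+t'Y_i,\qquad z=t'Y_i-m,\qquad \mathcal L_i(\theta)=\sum_{j\ne i}H(t'Y_j;\alpha,m).$$
Let hats denote the full optimum and a superscript $-$ the maximizer of $\mathcal L_i$. By Lemma 2(a) and (5.8), $\hat\alpha,\hat m,\alpha^-,m^-$ are $\tilde O(y)$, and $x^-,z^-$ are $\tilde O(\sqrt y)$. Concavity of $\mathcal L_i$ and stationarity at $\hat\theta$ give, for all $\theta$,
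$$w_i(x-\hat x)-(\alpha-\hat\alpha)+\hat z(\hat z-z)\le\mathcal L_i(\theta^-)-\mathcal L_i(\theta).\tag{5.25}$$

If $w_i\le1$, take $\theta=\theta^-$. Since $\hat x=\hat z+\hat\alpha+\hat m$, (5.25) gives $\hat z=\tilde O(1)$, and so $1/w_i=\tilde O(1)$.

If $w_i\ge2$, then $\hat x\le-1/(2K)$. Any $\theta$ with $x\ge-1/(4K)$ then gives
$$w_i\le4K\{\mathcal L_i(\theta^-)-\mathcal L_i(\theta)+|\alpha-\hat\alpha|+z^2/4\}.$$
Fix $\epsilon\in(0,1/4)$. If $y\le n^{-\epsilon}$, the choice $\theta=\theta^-$ makes the right side $o(1)$, so this case has negligible probability.

If $y>n^{-\epsilon}$, note that at most $p/2$ of the weights $w_j^-$ exceed $2/y$. Let $\Pi$ project onto the orthogonal complement of the corresponding $Y_j$. It is independent of $Y_i$, so $|\Pi Y_i|^2\ge p/4$ outside a negligible event. Obtain $\theta$ from $\theta^-$ by subtracting $x^-\Pi Y_i/|\Pi Y_i|^2$ from $t^-$, so that $x=0$. The values $t'Y_j$ with large weights do not move, and the others move by $\tilde O(p^{-1/2})$, which is of smaller order than $y$. Since $\nabla\mathcal L_i(\theta^-)=0$, Taylor's theorem gives
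$$\mathcal L_i(\theta^-)-\mathcal L_i(\theta)=\tilde O(ny^{-2}/p)=\tilde O(n^{3\epsilon}).$$

As $\epsilon$ is arbitrary, there is $L=n^{o(1)}\to\infty$ such that, under both laws and with probability tending to one, all $w_i$ lie in $[1/L,L]$ and $|\hat t|^2,|\hat\alpha|,|\hat m|\le L$.

*Step 2: smoothing.* We use a variant of the pseudo-logarithm of Owen (2001). Extend $\log$ from $[1/(2L),2L]$ to a smooth function $\log_L$ on $\mathbb R$ such that $\log_L''\le-(3L)^{-2}$ and each derivative of order at least two is bounded by a power of $L$. Define $H_L$ accordingly. For $\eta=(\alpha,m)\in\mathcal B=[-L,L]^2$, put
$$\Phi(\eta)=\max_t\Big\{\sum_iH_L(t'Y_i;\eta)-\tfrac12|t|^2\Big\}.$$
Proposition 3 applies to $\rho=-H_L(\cdot\,;\eta)$ for any deterministic sequence $\eta\in\mathcal B$. On the event of Step 1, $\hat\theta$ is stationary for the concave function $\sum H_L$. So on that event
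$$F-L/2\le\max_{\mathcal B}\Phi\le F.\tag{5.26}$$

*Step 3: fixing $\eta$.* Under (5.1), the second differential of $\sum H_L$ in the direction $(t,\alpha,m)$ is at most $-cnL^{-2}(\kappa\alpha^2+m^2)$. The function $\Phi$ inherits this strong concavity.

Both $\kappa^{-1}\partial_\alpha\Phi$ and $\partial_m\Phi$ have the form $\sum_ih(t'Y_i)$, with $h$ admissible and $t$ the maximizer. By (5.11) and (5.14), a deletion changes such a sum by $\tilde O(1)$. By (5.16), the sum is within $\tilde O(\sqrt n)$ of its mean.

Let $\eta_n=(\alpha_n,m_n)$ maximize $E\Phi$ on $\mathcal B$, so that $(\eta-\eta_n)'E\nabla\Phi(\eta_n)\le0$ there. Under (5.1), uniformly on $\mathcal B$,
$$\Phi(\eta)-\Phi(\eta_n)\le\tilde O(\sqrt n)\big(\kappa|\alpha-\alpha_n|+|m-m_n|\big)-\frac{cn}{L^2}\big\{\kappa(\alpha-\alpha_n)^2+(m-m_n)^2\big\}\le\tilde O(1).$$

Take $s_n=n^{1/20}=o(\sqrt p)$, and let $\Phi^\circ$ be the Gaussian version of $\Phi$. The last bound, (5.26) and Proposition 3 with a smooth step function give, uniformly in $x$,
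$$\begin{aligned}P(F>x)&\le P(\Phi(\eta_n)>x-s_n)+o(1)\\&\le P(\Phi^\circ(\eta_n)>x-2s_n)+o(1)\le P(F^\circ>x-2s_n)+o(1).\end{aligned}$$
The same argument applies with the two laws interchanged. Since $F^\circ$ is asymptotically normal with standard deviation of order $\sqrt p$, Theorem 1 follows. $\square$

*Proof of Theorem 2(ii).* By Theorem 1 it is enough to treat Gaussian data. Then $T/n$ is a ratio $\chi^2_p/\chi^2_{n-p}$ of independent chi-squared variables. The delta method and Lemma 2(b), with $\max|b_i|\le\sqrt T$, give (3.3). $\square$

*Proof of the Corollary.* Here $\kappa\sim2c_0/p$. By (3.3), the left side of (1.1) equals
$$-(c_0+o(1))\Big\{\frac{\sqrt2\,N_n}{(1-y)^{3/2}}+\frac{p^{3/2}}{n(1-y)}\Big\}+o_p(1),\qquad N_n\to^dN(0,1).$$
This converges to $N(0,2c_0^2)$ exactly when $p^{3/2}/n\to0$. $\square$

### 5.7 Proof of Proposition 1

(a) Let $s=4+\delta$ and $\beta(k)=\alpha_0(k)^{1-4/s}$, which is nonincreasing and summable. For Hilbert space valued functions $U,V$ of the coordinates on the two sides of a gap of length $k$, and $1/q+1/q'<1$, Dehling and Philipp (1982) show that
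$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha_0(k)^{1-1/q-1/q'}\|U\|_q\|V\|_{q'},\tag{5.27}$$
with $C$ absolute.

For uniform integrability we use a telescoping argument in the style of Rio (2017). Let $|\theta|=1$ and $L\ge1$. Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=\min(|x|/L,1)$, and put
$$\gamma_k=\int_0^1f''\Big(\sum_{j<k}\theta_jY^j+u\theta_kY^k\Big)du .$$
Then $0\le\gamma_k\le1$ and $\|\gamma_k\|_2\le1/L$, so $\|\gamma_k\|_{s/2}\le L^{-4/s}$. Telescoping both $f$ and $f'$ gives
$$f(\theta'Y)\le\sum_{k\le j}\theta_j\theta_kY^jY^k\gamma_k.$$
By (5.27) with $(q,q')=(s,s/3)$, we get $Ef(\theta'Y)\le CL^{-4/s}$. Since $f(x)\ge x^2/8$ for $|x|\ge2L$, uniform integrability follows.

For symmetric $A$,
$$\operatorname{Var}(Y'AY)=2\|A\|_F^2+\sum A_{ij}A_{kl}\operatorname{cum}(Y^i,Y^j,Y^k,Y^l).$$
For $h=1,2,4,\dots$, cut the index set into consecutive blocks of length $h$. Call a quadruple $h$-close if its block numbers differ by at most three. The $1$-close quadruples contribute $O(p\|A\|^2)$. Every other quadruple is $2h$-close but not $h$-close for exactly one $h$. For given $h$, these quadruples fill $O(p/h)$ products $I_1\times\dots\times I_4$ of blocks. In each product, an unused block separates the four blocks into a left group and a right group.

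Replacing the coordinates on the right by an independent copy preserves all covariances and annihilates the relevant cumulants. So the contribution of the product equals the resulting change in the expectation of
$$(Y_{I_1}'A_{I_1I_2}Y_{I_2})(Y_{I_3}'A_{I_3I_4}Y_{I_4}).$$
Each factor is either a scalar depending on one side, or an inner product of a left vector and a right vector. Taking tensor products, the expression is $\langle U,V\rangle$, with $U$ depending on the left side and $V$ on the right. If $k$ of the four blocks are on the left, then $\|U\|_{s/k}\|V\|_{s/(4-k)}\le Ch^2\|A\|^2$. By (5.27), the total is at most $Cp\|A\|^2\sum_hh\beta(h)$. The dyadic sum is finite by Cauchy's condensation test.

(b) For even $q$, expand $E(Y'AY-\operatorname{tr}A)^q$ in cumulants, over partitions of its $2q$ index positions. Centering removes every partition having a singleton, or a block equal to the two positions of one factor $A$. Fix the offsets among the indices within each block. What remains is a sum, over one index per block, of a product of $q$ arrays. Each array has $\ell^2$ norm at most $\|A\|_F$, and every index occurs in at least two arrays. Repeated use of the Cauchy–Schwarz inequality bounds the sum of absolute values by $\|A\|_F^q$. By (5.27), applied at the largest gap, the cumulants decay faster than every power of the offsets. So the sum over offsets converges.

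(c) A Poincaré inequality with bounded constant implies $\|f-Ef\|_q\le C_q\|\nabla f\|_q$. Apply this first to $|AY|$ and then to $Y'AY$, with $A$ symmetric. $\square$
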